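# Limits on the Data Efficiency of Policy Learning by Return Weighting with Fixed Gaussian Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how far the data efficiency of Policy learning by Weighting Exploration with the Returns (PoWER), as applied to power-assisted wheelchairs in [1], can be improved by changing its weights. We consider all rules that explore $D\ge3$ parameters with independent Gaussian noise of fixed variance $\sigma^2$ and, after the first trial, form each parameter vector as a convex combination of past trials, with weights determined by the returns. On every smooth, strongly concave return of bounded condition number, such a rule has mean squared parameter error $\Omega(D^2\sigma^2/n)$ after $n\ge D$ trials, although the returns are noise-free. A pairwise comparison rule attains this order on quadratic returns of bounded condition number, from an initial distance $O(\sigma\sqrt D)$. PoWER, which keeps the $N$ best trials of the whole run, can be exponentially slower. For every large $D$, we give a quadratic return of condition number $D$ and an initial point from which PoWER needs $\exp(\Omega(D))$ trials to halve its distance to the optimum, for every $N$. The comparison rule needs $O(D^2)$ trials with the same exploration. If the first $N$ trials are all drawn around the initial point, a bound $\exp(\Omega(D^{1/3}))$ holds even for a spherical return, from a suitable initial point.**

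***Index Terms*—Data efficiency, lower bounds, policy search, reinforcement learning, reward-weighted averaging.**

## I. Introduction

When a controller is learned with a person in the loop, the number of trials is the main cost. Feng, Buşoniu, Guerra and Mohammad [1] reduce this number for a power-assisted wheelchair by adopting PoWER [2] and by cutting the controller from 200 parameters to 25. Their algorithm perturbs the parameters with Gaussian noise of fixed variance, ranks all the trials performed so far, and moves to a return-weighted average of the ten best. They also stress that it adapts to a new user without retuning the variance.

A notable feature of this update is that its weights are computed from the returns alone. The explored parameters are averaged but never inspected. This feature is shared by the fixed-variance, parameter-space forms of reward-weighted regression [3] and of path-integral and cross-entropy methods [4]. It raises two questions. How data-efficient can any such rule be? How close does an archive of the best trials come to that limit?

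We answer the first question, up to constants, for well-conditioned quadratic returns and initial distances $O(\sigma\sqrt D)$. The optimal mean squared error after $n\ge D$ trials is of order $D^2\sigma^2/n$. The lower bound holds for each well-conditioned, smooth, strongly concave return separately, even if the rule knows the return function. For the second question, we construct quadratic returns on which PoWER is exponentially slower than a simple rule of the same class, whatever the size of its archive.

Earlier analyses address other regimes. Global convergence of reward-weighted regression is proved in [5] with exact expectations. The stagnation of particular evolution strategies at constant mutation strength is studied in [6], and the one-step progress of weighted recombination in [7]. Closest to our setting are [8], [9], which bound the error of averaging the best points of a single nonadaptive batch. Here the sampling is adaptive and the weights are arbitrary. The lower bounds of [10], [11] allow the step size to shrink and limit the speed of geometric convergence, so they do not show the slower rate caused by fixed exploration. Shamir [12] proves the minimax rate $D^2/n$ for quadratics observed *with noise*. We find the same order with exact observations, caused by the form of the update. Exponential penalties for elitism are known on discrete problems [13]. To our knowledge, neither the bound for all return weightings nor the exponential bound for all archive sizes has appeared before.

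The proofs borrow several ideas. The first lower bound adapts the van Trees inequality [14] by integrating by parts along level sets, in the spirit of Mermin's argument for classical spins [15]. The comparison rule is an evolution strategy with rescaled mutations [16] and decreasing steps. The analysis of PoWER uses an exponential potential, as in drift analysis [17].

Section II defines the returns and the learning rules. Section III gives the optimal order for return weighting, and Section IV gives the lower bounds for PoWER. Section V concludes. All proofs are in the appendices.

**List of symbols**

| Symbol | Meaning |
|---|---|
| $D,\ n,\ N$ | Numbers of parameters, trials and archived trials |
| $\lambda_l,\ y_l$ | Current and explored parameters at trial $l$ |
| $\sigma,\ z_l$ | Exploration level and standard Gaussian noise |
| $R,\ f,\ \lambda^*$ | Return, return gap and optimal parameters |
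| $\kappa$ | Bound on the condition number |
| $\rho$ | Initial distance $\lVert\lambda_0-\lambda^*\rVert/\sigma$ |
| $w_{ls}$ | Weight of trial $s$ in $\lambda_l$ |

## II. Modelling and Problem Statement

### A. Return Model

For a deterministic system with a fixed initial state, the return is a function of the controller parameters $y\in\mathbb R^D$. Returns in [1] are negative costs, so we write

$$R(y)=-c_0-f(y),\qquad c_0\ge0,\qquad \min f=f(\lambda^*)=0. \tag{1}$$

*Assumption 1:* $D\ge3$, $f$ is twice continuously differentiable, and $\alpha I\preceq\nabla^2f\preceq\kappa\alpha I$ for some $\alpha>0$.

The main special case is

$$f(y)=(y-\lambda^*)^TA(y-\lambda^*),\qquad A\succ0. \tag{2}$$

It arises from the energy criterion with quadratic terminal penalties [1, Eq. (15)] when the dynamics are affine and the unsaturated torque is a linear combination of $D$ independent functions of time. Every $A\succ0$ is obtained by a linear change of these functions.

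### B. Return-Weighting Rules

Trial $l=0,1,\dots$ applies the parameters

$$y_l=\lambda_l+\sigma_lz_l, \tag{3}$$

where the $z_l$ are independent standard Gaussian vectors. The first $b\ge1$ trials are centered at a given point $\lambda_0$, and afterwards

$$\lambda_l=\sum_{s<l}w_{ls}y_s,\qquad w_{ls}\ge0,\qquad\sum_{s<l}w_{ls}=1. \tag{4}$$

We call (3)–(4) a *return-weighting rule* if $\sigma_l>0$ and the $w_{ls}$ are measurable functions of $R(y_0),\dots,R(y_{l-1})$ and of an independent random seed. These functions may depend on $l$, $s$, $f$ and the trial budget. The output after $n\ge b$ trials is $\lambda_n$. Exploration is *fixed* if $\sigma_l=\sigma$ for all $l$.

### C. PoWER

Algorithm 1 restates [1, Algorithm 3]. That description does not specify the update while fewer than $N$ trials are available, so we treat both natural choices. The *running start-up* uses all available trials and has $b=1$. The *batch start-up* stays at $\lambda_0$ and has $b=N$.

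**Algorithm 1.** PoWER with archive size $N$

1. For $l=0,1,\dots$, run a trial with $y_l=\lambda_l+\sigma z_l$.
2. Let $\mathcal A$ index the $\min\{N,l+1\}$ best of all trials so far.
3. Set $\lambda_{l+1}=\sum_{s\in\mathcal A}R(y_s)y_s\big/\sum_{s\in\mathcal A}R(y_s)$. With the batch start-up, set $\lambda_{l+1}=\lambda_0$ instead while $l+1<N$.

All returns have the same sign, so this is a return-weighting rule. Ties have probability zero.

## III. Optimal Data Efficiency of Return Weighting

### A. A Lower Bound for All Rules

Let $\nu=\nabla f/\|\nabla f\|$ be the unit normal to the level sets. We measure its variation by

$$\Gamma=\sup_{m\in\mathbb R^D,\ s>0}s^2\,\mathbb E\|\nabla\nu(m+sz)\|_F^2, \tag{5}$$

where $z$ is standard Gaussian and $\|\cdot\|_F$ is the Frobenius norm.

*Proposition 1:* Under Assumption 1, $\Gamma\le\kappa^2(D-1)/(D-2)$. For every return-weighting rule, every $\lambda_0$, every $n\ge b$ and every $a\in\mathbb R^D$,

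$$\mathbb E\|\lambda_n-a\|^2\ge\frac{(D-1)^2}{(D-3)\sum_{l<b}\mathbb E\sigma_l^{-2}+(2+\Gamma)\sum_{l<n}\mathbb E\sigma_l^{-2}}, \tag{6}$$

provided the denominator is finite. In particular, with fixed exploration and $b=1$,

$$\mathbb E\|\lambda_n-\lambda^*\|^2\ge\frac{(D-1)^2\sigma^2}{D-3+(2+\Gamma)n}. \tag{7}$$

The idea is to slide all the trials simultaneously along their level sets. The rule sees the same returns and chooses the same weights, but its output moves. Each new trial makes this motion only slightly more detectable.

For illustration, take a spherical return, $b=1$, and the values $\sigma=1$, $n=400$ used in [1]. The right-hand side of (7) exceeds $0.46$ for 25 parameters and $28$ for 200 parameters. No choice of weights removes this quadratic dependence on $D$.

*Remark 1:* The obstruction is due to the form of the update. A learner that inspects the $y_l$ can recover (2) exactly by interpolation from $(D+1)(D+2)/2$ trials. Mirrored trials, covariance adaptation and unrestricted signed weights also lie outside our class. Decreasing $\sigma_l$ is inside it, and (6) gives a necessary condition on the decrease.

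### B. A Rule That Attains the Bound

Let $k_0=128\kappa(D+2)$ and $a_k=8\kappa\sqrt{D+2}/(k+k_0)$.

**Algorithm 2.** Pairwise comparison

1. Run one trial and set $m_0=y_0$.
2. For $k=0,1,\dots$, run two independent trials centered at $m_k$, with exploration level $\sigma$.
3. Let $y^+$ be the one with the higher return, and set $m_{k+1}=(1-a_k)m_k+a_ky^+$.

This is a return-weighting rule with $b=1$. Its output is $\lambda_n=m_{\lfloor(n-1)/2\rfloor}$.

*Proposition 2:* Let $D\ge3$, and let $f$ be of the form (2), with condition number at most $\kappa$. For every $n\ge1$, Algorithm 2 satisfies

$$\mathbb E\|\lambda_n-\lambda^*\|^2\le2048\cosh\!\Big(\frac{\rho}{\sqrt{\kappa(D+2)}}\Big)\frac{\kappa^2(D+2)^2\sigma^2}{n}. \tag{8}$$

Thus, for quadratic returns with bounded $\kappa$, $\rho=O(\sqrt D)$ and $n\ge D$, the best error among rules with fixed exploration and $b=1$ is $\Theta(D^2\sigma^2/n)$.

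## IV. Data Efficiency of PoWER

Write $y=(y^\parallel,y^\perp)\in\mathbb R\times\mathbb R^{D-1}$ and consider

$$f(y)=(y^\parallel)^2/\kappa+\|y^\perp\|^2,\qquad\lambda^*=0,\qquad\lambda_0=(\rho\sigma,0). \tag{9}$$

Table I defines two families of such problems, indexed by a number $G$.

**TABLE I. Hard problems for PoWER**

| Case | $\kappa$ | $\rho$ | Range of $G$ | Start-up |
|---|---|---|---|---|
| 1) Ellipsoid | $G$ | $\sqrt{GD}$ | $G\le D$ | running or batch |
| 2) Sphere | $1$ | $\sqrt{D/G}$ | $G\le D^{1/3}$ | batch |

*Proposition 3:* There are absolute constants $c,C>0$ with the following property. Consider either case of Table I with $G\ge C$. For every archive size $N\ge1$ and every $c_0\ge0$, Algorithm 1 satisfies, with probability at least $0.95$,

$$\lambda_l^\parallel\ge\rho\sigma/2\qquad\text{for all }l\le e^{cG}. \tag{10}$$

During all these trials, PoWER therefore retains at least half of its initial distance and a quarter of its initial return gap.

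In both cases $\rho^2\le\kappa D$ and $\kappa^2D^2/\rho^2=GD$. By (8) and Markov's inequality, Algorithm 2 divides the initial distance by ten, with probability $0.95$, in $O(GD)$ trials. At the largest values of $G$, the comparison is:

1) $\exp(\Omega(D))$ against $O(D^2)$ trials on the ellipsoid;

2) $\exp(\Omega(D^{1/3}))$ against $O(D^{4/3})$ trials on the sphere.

The intuition is that a trial usually enters the archive because its noise happened to be short in the $D-1$ coordinates that were already correct. This raises the admission threshold permanently and says little about the coordinate that is wrong. Only a limited number of such raises is possible before admissions become very rare. A larger archive allows proportionally more admissions, but each moves the average proportionally less.

With negative returns, Algorithm 1 gives larger weights to the worse members of the archive. One might suspect that this causes the failure. The next result shows that favoring the better members, for example with weights proportional to $e^{\beta R}$ for any $\beta\ge0$, does not restore polynomial complexity.

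*Proposition 4:* There are absolute constants $c,C>0$ with the following property. Consider either case of Table I with $G\ge C$, the batch start-up and any $N\ge1$. Replace the weights of Algorithm 1 by any return-dependent convex weights on the archive such that a higher return never receives a smaller weight. Then, with probability at least $0.95$, $\lambda_l^\parallel\ge\rho\sigma/2$ for all $l\le\exp(cG^{1/3})$.

*Remark 2:* The constants in Propositions 2–4 are not optimized. Propositions 3 and 4 describe scaling with the dimension and give no numerical information at $D=25$. They do not contradict the experiments in [1], whose nonlinear return is also not known to satisfy Assumption 1.

## V. Conclusion

With fixed independent Gaussian exploration and updates from the first trial, return weighting cannot improve on the order $D^2\sigma^2/n$ for well-conditioned, smooth, strongly concave returns. Pairwise comparisons attain this order on well-conditioned quadratics from initial distances $O(\sigma\sqrt D)$. An archive of the best trials can be exponentially less efficient, and tuning its size does not help. We have not determined the optimal dependence on $\kappa$, the optimal rate for nonquadratic returns, or whether the spherical bound holds with the running start-up.

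## Appendix A: Proof of Proposition 1

Let $P=I-\nu\nu^T$ and $J=\nabla\nu=P\nabla^2f/\|\nabla f\|$, defined away from $\lambda^*$. Assumption 1 gives

$$\|J(y)\|_F^2\le(D-1)\kappa^2/\|y-\lambda^*\|^2.$$

The Gaussian measure of a ball is largest when the ball is centered. Hence $\mathbb E\|m+sz-\lambda^*\|^{-2}\le\mathbb E\|sz\|^{-2}=1/((D-2)s^2)$, which proves the bound on $\Gamma$. It also shows that the bounded function $P$ belongs to the Sobolev space $W^{1,2}$ of every Gaussian measure in (3).

We may assume $\mathbb E\|\lambda_n-a\|^2<\infty$. Put $B_l=0$ for $l<b$, and $B_l=\sum_{s<l}w_{ls}P(y_s)$ for $l\ge b$. With $e_i$ the coordinate vectors, define $S_l\in\mathbb R^D$ by

$$e_i^TS_l=\sigma_l^{-1}z_l^T\big(P(y_l)-B_l\big)e_i-\operatorname{div}(Pe_i)(y_l),$$

and let $S=\sum_{l<n}S_l$.

*Step 1: the variance of $S$.* For a vector field $v$ in the Gaussian space $W^{1,2}$, the variable $\delta(v)=z^Tv-\operatorname{div}v$ satisfies [18, Sec. 1.3]

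$$\mathbb E\delta(v)=0,\qquad\mathbb E\delta(v)^2=\mathbb E\|v\|^2+\mathbb E\operatorname{tr}\big((\nabla v)^2\big).$$

Given the seed and the past, $e_i^TS_l=\delta(v)$ for $v(z)=\sigma_l^{-1}(P(\lambda_l+\sigma_lz)-B_l)e_i$. So the $S_l$ are martingale differences.

We have $\nabla(Pe_i)=-\nu_iJ-\nu e_i^TJ$ and $\nu^TJ=0$. Therefore

$$\sum_i\operatorname{tr}\big((\nabla(Pe_i))^2\big)=\operatorname{tr}(J^2)+\|J\nu\|^2=\|JP\|_F^2+\|J\nu\|^2=\|J\|_F^2,$$

where the middle equality uses the symmetry of $\nabla^2f$. It follows that

$$\mathbb E\|S_l\|^2\le\mathbb E\big[\sigma_l^{-2}\big(\|P(y_l)-B_l\|_F^2+\Gamma\big)\big].$$

For $l<b$, the squared Frobenius norm equals $D-1$. For $l\ge b$, the matrix $P(y_l)-B_l$ is the difference of two positive semidefinite matrices of trace one, namely $I-B_l$ and $I-P(y_l)$. Its squared norm is thus at most 2. Hence $\mathbb E\|S\|^2$ is at most the denominator in (6).

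*Step 2: integration by parts on level sets.* For $t>0$, let $\mu_t$ be the surface measure on the compact hypersurface $\{f=t\}$, divided by $\|\nabla f\|$. For every $g\in C^1(\mathbb R^D)$,

$$\int\operatorname{div}(gPe_i)\,d\mu_t=0. \tag{11}$$

Indeed, multiply the left-hand side by a smooth function $\chi(t)$ with compact support in $(0,\infty)$, and integrate over $t$. By the coarea formula, the result is

$$\int\chi(f)\operatorname{div}(gPe_i)\,dy=-\int\chi'(f)\,g\,\nabla f^TPe_i\,dy=0.$$

The left-hand side of (11) is continuous in $t$, so it vanishes.

Now fix the seed and a vector $\mathbf t=(t_0,\dots,t_{n-1})$ of positive levels. Freeze all weights and exploration levels at the values that the rule chooses when $f(y_l)=t_l$ for all $l$. Then (3)–(4) define a smooth Gaussian density $p_{\mathbf t}$ of $(y_0,\dots,y_{n-1})$. It equals the true density on the product of these level sets.

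Set $g_i=e_i^T(\lambda_n-a)\,p_{\mathbf t}$, with the frozen weights. When every $y_s$ moves with velocity $P(y_s)e_i$, the center $\lambda_l$ moves with velocity $B_le_i$. Consequently,

$$\sum_{l<n}\operatorname{div}_{y_l}\big(g_iP(y_l)e_i\big)=p_{\mathbf t}\Big[e_i^TB_ne_i-e_i^T(\lambda_n-a)\,e_i^TS\Big].$$

By (11), this integrates to zero against $\mu_{t_0}\otimes\dots\otimes\mu_{t_{n-1}}$. Sum over $i$, use $\operatorname{tr}B_n=D-1$, and integrate over $\mathbf t$ and the seed. The coarea formula gives

$$\mathbb E\big[(\lambda_n-a)^TS\big]=D-1.$$

The last integration is justified because both factors are square-integrable. The Cauchy–Schwarz inequality and Step 1 yield (6). ∎

## Appendix B: Proof of Proposition 2

Normalize so that $\sigma=1$, $\lambda^*=0$, and $A$ is diagonal with entries $A_i\in[1/\kappa,1]$.

*Step 1: the drift of one comparison.* Let the two trials be $m+z$ and $m+z'$, and put $\zeta=y^+-m$. The vectors $u=(z-z')/\sqrt2$ and $v=(z+z')/\sqrt2$ are independent standard Gaussians. With $\mu=\sqrt2m$ and $\xi=\mu+v$, we have $f(m+z)-f(m+z')=2u^TA\xi$. Thus

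$$\zeta=\frac{v-u\operatorname{sign}(u^TA\xi)}{\sqrt2},\qquad\mathbb E\zeta=-\frac1{\sqrt\pi}\,\mathbb E\frac{A\xi}{Z},\qquad Z=\|A\xi\|.$$

Suppose $m\neq0$, and let $Y$ be the conditional expectation of $\mu^TA\xi$ given $|\xi_1|,\dots,|\xi_D|$. Then

$$Y=\sum_iA_i\mu_i|\xi_i|\tanh(\mu_i|\xi_i|)\ge0,\qquad\mathbb EY=\mu^TA\mu.$$

Since $Z$ depends only on the $|\xi_i|$,

$$\mathbb E[YZ^2]=\mu^TA\mu\,\mathbb EZ^2+2\mu^TA^3\mu\le\mathbb EY\,(\mu^TA\mu+D+2).$$

Apply Jensen's inequality to $x\mapsto x^{-1/2}$ under the probability measure with density $Y/\mathbb EY$. With $q=m^TAm$, we obtain

$$-m^T\mathbb E\zeta=\frac{\mathbb E[Y/Z]}{\sqrt{2\pi}}\ge\sqrt{\frac2\pi}\,\frac{q}{\sqrt{2q+D+2}}. \tag{12}$$

*Step 2: a Lyapunov function.* Let $L^2=\kappa(D+2)$, $t=\|m\|/L$ and $\Phi(m)=\cosh t-1$. The last expression in (12) increases with $q$, and $q\ge(D+2)t^2$. Moreover,

$$t\sinh t=\Phi\,t\coth(t/2)\ge\Phi\max\{2,t\}\ge\tfrac23\Phi\sqrt{1+2t^2}.$$

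Since $\nabla\Phi=m\sinh t/(L^2t)$, it follows that

$$\nabla\Phi^T\mathbb E\zeta\le-\beta\Phi,\qquad\beta=\frac1{2\kappa\sqrt{D+2}}.$$

This also holds at $m=0$.

On the segment from $m$ to $m+\zeta$, the Hessian of $\Phi$ has norm at most $L^{-2}(\Phi(m)+1)e^{\|\zeta\|/L}$. The Gaussian concentration bound $\mathbb Ee^{s\|z\|}\le e^{s\sqrt D+s^2/2}$, $s\ge0$, and the Cauchy–Schwarz inequality give

$$\mathbb E\big[\|\zeta\|^2e^{\|\zeta\|/L}\big]\le2\,\mathbb E\big[\|z\|^2e^{\|z\|/L}\big]\le8(D+2).$$

By Taylor's formula, for $0\le a\le1$,

$$\mathbb E\Phi(m+a\zeta)\le(1-a\beta)\Phi(m)+4a^2(\Phi(m)+1)/\kappa.$$

Write $j=k+k_0$. Our steps satisfy $a_k=4/(\beta j)\le\beta\kappa/8$, so

$$\mathbb E\Phi(m_{k+1})\le(1-2/j)\,\mathbb E\Phi(m_k)+2k_0/j^2.$$

Let $M=4\cosh(\rho/L)$. Then $M\ge2$, and the concentration bound gives $\mathbb E\Phi(m_0)\le M$. Induction yields $\mathbb E\Phi(m_k)\le Mk_0/(k+k_0)$. Finally, $\|m\|^2\le2L^2\Phi(m)$ and $k+k_0\ge n/2$ for $k=\lfloor(n-1)/2\rfloor$. This proves (8). ∎

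## Appendix C: Proofs of Propositions 3 and 4

Normalize $\sigma=1$. We choose $c$ sufficiently small and then $C$ sufficiently large. Let $1\le H\le cG$, and put

$$n=\lfloor e^H\rfloor,\quad d=D-1,\quad B=f(\lambda_0)=\rho^2/\kappa,\quad\Delta=\sqrt{DH},\quad\eta=\frac{\sqrt{D/H}}{800}.$$

In both cases of Table I, we have $G\le\rho$, $\sqrt{DG}\le B\le D$ and $D/G=\rho^2/\kappa^2$. Hence, for small $c$,

$$H\le\Delta\le B/135,\qquad\eta\ge11\rho/\kappa,\qquad B/\eta=800\rho\sqrt{H/G}. \tag{13}$$

Call a trial $y=\lambda+z$ *typical* if

$$\big|\|z^\perp\|^2-d\big|\le30\Delta,\qquad|(\lambda^\perp)^Tz^\perp|\le5\sqrt H\|\lambda^\perp\|,\qquad|z^\parallel|\le5\sqrt H.$$

We use the bound $\Pr\big(|\|z^\perp\|^2-d|>2\sqrt{dx}+2x\big)\le2e^{-x}$ of [19] with $x=10H$, together with the Gaussian tail bound. They show that the first $n$ trials are all typical with probability at least $1-6e^{-9H}>0.999$. Expanding the squares, a typical trial satisfies

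$$f(y)\ge\|y^\perp\|^2\ge D-56\Delta\ge D-B/2\ge D/2, \tag{14}$$

$$f(y)\le f(\lambda)+D+20\sqrt{Hf(\lambda)}+55\Delta. \tag{15}$$

### A. The Start-Up

*Lemma 1:* With probability at least $0.97$, each of the first $\min\{N,n\}$ trials is typical and satisfies $f(y_s)\le D+17B$ and $y_s^\parallel\ge3\rho/4$.

*Proof:* For the batch start-up, this follows from (13), (15) and $5\sqrt H\le\rho/4$.

For the running start-up we are in Case 1, where $B=D$. It suffices to show that the centers of these trials satisfy

$$\|\lambda_l-\lambda_0\|\le3\sqrt D. \tag{16}$$

Indeed, (16) gives $f(\lambda_l)\le16D$. For typical trials, (15) then gives $f(y_l)\le18D$, and $y_l^\parallel\ge\rho-3\sqrt D-5\sqrt H\ge3\rho/4$.

Let $r_l=c_0+f(y_l)$. During the start-up,

$$\lambda_{l+1}=\lambda_l+\omega_lz_l,\qquad\omega_l=r_l\Big/\sum_{s\le l}r_s.$$

Fix a large absolute constant $l_0\ge2$, and first consider $l\le l_0$. Here $o(1)$ refers to $D\to\infty$, uniformly in $\kappa$ and $c_0$; recall that $D\ge C$. Let $A$ be the matrix of (9). By Chebyshev's inequality, with probability at least $0.99$ the following holds for all $s,t\le l_0$. Both $z_s^Tz_t$ and $z_s^TAz_t$ equal $D(\mathbf 1_{s=t}+o(1))$, and $\lambda_0^TAz_s=o(D)$. On this event,

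$$r_l=c_0+D\Big(2+\sum_{s<l}\omega_s^2+o(1)\Big).$$

Thus $r_l/r_{l+1}\ge1-\omega_l^2/2-o(1)$ and $1/\omega_l\le l+1+o(1)$, so that

$$\frac1{\omega_{l+1}}=1+\frac{r_l}{r_{l+1}}\frac1{\omega_l}\ge\frac1{\omega_l}+\frac13.$$

Since $\omega_0=1$, we get $\omega_l\le3/(l+3)$ and $\sum_{s<l_0}\omega_s^2<3.6$. Hence $\|\lambda_l-\lambda_0\|\le2\sqrt D$ for $l\le l_0$.

For $l\ge l_0$, stop as soon as (16) fails or an atypical trial has occurred. Before stopping, (14) gives $\sum_{s<l}r_s\ge l(c_0+D/2)$. As a function of $f(y_l)$, the weight therefore satisfies

$$\omega_l\le\frac{1+2f(y_l)/D}{l},\qquad0\le\frac{\partial\omega_l}{\partial f}\le\frac2{lD}.$$

We have $\|\nabla f\|\le2\sqrt f$, and the conditional mean of $f(y_l)$ is at most $17D$. Gaussian integration by parts gives

$$\big\|\mathbb E[\omega_lz_l\mid\text{past}]\big\|\le17/(l\sqrt D).$$

These conditional means sum in norm to at most $17H/\sqrt D\le\sqrt D/2$.

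Also $f(y_l)\le32D+2\|z_l\|^2$, so the conditional second moment of $\omega_lz_l$ is $O(D/l^2)$. The stopped martingale part of the sum thus has variance $O(D/l_0)$. For $l_0$ large enough, Doob's maximal inequality keeps its norm below $\sqrt D/2$ with probability at least $0.99$. On these events, and if all trials are typical, (16) never fails. ∎

Each $\lambda_l$ with $l\le\min\{N,n\}$ is either $\lambda_0$ or a convex combination of the trials in Lemma 1. This proves both propositions when $N\ge n$. From now on, $N<n$.

### B. Progress Raises the Admission Threshold

*Lemma 2:* Let $f(\lambda)\le18D$, $\theta\le D+17B$ and $y=\lambda+z$. Let $E$ be the event that the trial is typical and $f(y)\le\theta$. Then

$$\mathbb E\big[e^{-z^\parallel}\mathbf 1_E\big]\le e\,\Pr\big(f(y)\le\theta-\eta\big).$$

*Proof:* Let $h=1/(200\Delta)$, so that $hD=4\eta$. Consider the bijection

$$T(y)=\big(y^\parallel+1,\ (1-h)y^\perp\big).$$

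On $E$, (14) gives $(y^\parallel)^2\le18\kappa B$, and hence $|y^\parallel|\le5\rho$. By (13) and (14),

$$f(T(y))-f(y)\le11\rho/\kappa-hD/2\le-\eta.$$

So $T$ maps $E$ into $\{f\le\theta-\eta\}$.

Let $\varphi$ be the standard Gaussian density. Including the Jacobian of $T$,

$$\log\frac{(1-h)^d\varphi(T(y)-\lambda)}{\varphi(y-\lambda)}=-z^\parallel-\frac12+h(y^\perp)^Tz^\perp-\frac{h^2}2\|y^\perp\|^2+d\log(1-h).$$

On $E$, we have $(y^\perp)^Tz^\perp\ge d-52\Delta$ and $\|y^\perp\|^2\le18D$. Since $\log(1-h)\ge-h-h^2$, the right-hand side is at least

$$-z^\parallel-\tfrac12-52h\Delta-10h^2D\ge-z^\parallel-1.$$

Integrating over $E$ and changing variables proves the lemma. ∎

For $l\ge N$, let $\Omega_l$ be the event that the conclusion of Lemma 1 holds and all trials before $l$ are typical. It is determined by those trials, and $\Pr(\Omega_n)\ge0.96$. For $1\le k\le N$, let $\theta_l^k$ be the $k$-th smallest of $f(y_0),\dots,f(y_{l-1})$, and define

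$$X_l^k=e^{-z_l^\parallel}\,\mathbf 1\{\Omega_{l+1}\text{ and }f(y_l)<\theta_l^k\}.$$

*Lemma 3:* For any return-dependent convex weights on the archive,

$$\mathbb E\sum_{l=N}^{n-1}X_l^k\le e\,(1+18kB/\eta).$$

*Proof:* The thresholds $\theta_l^k$ never increase with $l$. On $\Omega_l$, every archived trial therefore has $f\le D+17B$, and $f(\lambda_l)\le18D$ by convexity. Lemma 2, applied conditionally, gives

$$\mathbb EX_l^k\le e\,\Pr\big(\Omega_l\text{ and }f(y_l)\le\theta_l^k-\eta\big).$$

Each occurrence of the last event lowers the sum of the $k$ smallest values of $f$ by at least $\eta$. This sum starts at no more than $k(D+17B)$ and never increases. By (14), it stays at least $k(D-B/2)$ while all trials are typical. At most one occurrence involves an atypical trial. Hence there are at most $1+18kB/\eta$ occurrences. ∎

### C. Completion of the Proofs

Let $\Psi_l^k$ be the average of $e^{-y_s^\parallel}$ over the $k$ best trials before $l$. Removing a trial only removes a positive term. Therefore, on $\Omega_n$,

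$$\Psi_N^k\le e^{-3\rho/4},\qquad\Psi_{l+1}^k\le\Psi_l^k+e^{-\lambda_l^\parallel}X_l^k/k. \tag{17}$$

*Proof of Proposition 3:* Take $H=cG$. On $\Omega_n$, every weight used at times $N\le l\le n$ is at most

$$\frac{c_0+18D}{N(c_0+D/2)}\le\frac{36}N.$$

Jensen's inequality gives $e^{-\lambda_l^\parallel}\le36\Psi_l^N$. By (17), $\Psi_{l+1}^N\le\Psi_l^N(1+36X_l^N/N)$. Thus, for $N\le l\le n$,

$$\lambda_l^\parallel\ge\frac{3\rho}4-\log36-\frac{36}N\sum_{s=N}^{n-1}X_s^N.$$

By Lemma 3 and Markov's inequality, the last term is at most $3600e(1+18B/\eta)$, except with probability $0.01$. By (13), $B/\eta=800\sqrt c\,\rho$. Choosing $c$ small makes the part proportional to $\rho$ at most $\rho/8$. Since $\rho\ge G\ge C$, choosing $C$ large makes the remaining constants at most $\rho/8$. This gives (10) with probability at least $0.95$. ∎

*Proof of Proposition 4:* Take $H=cG^{1/3}$. Let $\mathcal K$ consist of $N$ and the powers of two below $N$, including 1. Then $|\mathcal K|\le4H$.

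The $j$-th best trial has weight at most $1/j\le2/k$, where $k$ is the smallest element of $\mathcal K$ with $k\ge j$. With $\Psi_l=\sum_{k\in\mathcal K}\Psi_l^k$, Jensen's inequality gives $e^{-\lambda_l^\parallel}\le2\Psi_l$. On $\Omega_n$, (17) then yields

$$\lambda_l^\parallel\ge\frac{3\rho}4-\log(8H)-2\sum_{k\in\mathcal K}\frac1k\sum_{s=N}^{n-1}X_s^k.$$

By Lemma 3 and Markov's inequality, the last term is at most $800eH(1+18B/\eta)$, except with probability $0.01$. Here $H\le c\rho$ and $HB/\eta=800c^{3/2}\rho$. For small $c$, the total subtracted is at most $\rho/4$. ∎
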